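# Consistency of Bayesian Clustering with Intrinsic Priors: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Casella, Moreno and Girón (2014) concerns Bayesian clustering of data that form a single cluster. It says that the uniform and Jensen–Liu priors on partitions select the largest number of clusters allowed, while the Ewens–Pitman and hierarchical uniform priors are consistent. We derive both statements from two first-moment inequalities that hold for every prior on partitions and every design matrix of full rank. The proof is self-contained. It uses no asymptotic expansion of the Bayes factor and no limit theorem for cluster proportions, and the prior enters only through the probability it gives to each number of clusters.

**Keywords:** Bayes factors, Consistency, Intrinsic priors, Number of clusters, Product partition models

## 1 Introduction

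Consider $n$ observations from one normal linear model with $k$ regressors, and an analyst who allows them to fall into as many as $T$ clusters, each with its own regression coefficients. Every partition of the sample is then a model, and a prior on partitions combines with Bayes factors to give a posterior distribution for the number of clusters. We ask whether this distribution concentrates on one cluster as $n$ grows.

The difficulty is that there are exponentially many models. Even if each wrong partition is eventually rejected, their total posterior probability need not be small.

### 1.1 Background

Casella, Moreno and Girón (2014), hereafter CMG, answer the question for intrinsic Bayes factors and four priors in their Theorems 3 and 4. Theirs is the only proof we know. It takes an asymptotic approximation of the Bayes factor from Girón et al. (2010), evaluates two families of combinatorial sums asymptotically, invokes limit laws for the cluster proportions, and treats each prior separately.

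Related work deals with different models. Moreno et al. (2015) study posterior consistency in variable selection. For Dirichlet process mixtures with a fixed base measure, Miller and Harrison (2013, 2014) prove inconsistency for the number of clusters. Ascolani et al. (2023) restore consistency for certain kernels by placing a prior on the concentration parameter, and their proof, like ours, bounds expected posterior odds.

Several of our ingredients are borrowed. Bounding the denominator of a posterior probability from below, and its numerator in expectation after applying a test, is the method of Schwartz (1965); see also Barron et al. (1999). It is known that intrinsic priors are scale mixtures of $g$-priors (Womack et al. 2014), and that invariant Bayes factors have mean one under the null (Berger et al. 1998; Hendriksen et al. 2021). Our test starts from a product that vanishes on a union of subspaces, as in Vidal et al. (2005). It then corrects for normal noise of unknown variance, as in Lindsay (1989) and Usevich and Markovsky (2016). What we add is a pigeonhole construction of one bounded statistic that serves for all partitions at once, whatever the design.

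### 1.2 An Example

Take an intercept-only model and standard normal data. The approximation used by CMG gives every two-cluster partition the Bayes factor $(3/n)^{1/2}$. However, splitting the observations by sign reduces the residual sum of squares by a factor $R$ that tends to $1-2/\pi$. By formula (3) below, this partition has Bayes factor at least

$$\tfrac12 (n+1)^{-1/2}(R+3/n)^{-(n-1)/2},$$

which grows exponentially.

So the approximation is not uniform over partitions, and applying it to a whole cluster class, as in Appendices A.3 and A.4 of CMG, requires a further argument. We work with expectations instead, since these can be summed. This reduces the inconsistency theorem to a few lines. The consistency theorem needs one more lemma, which controls the sum over partitions.

### 1.3 Summary

Section 2 defines the procedure and Section 3 the four priors. Section 4 gives elementary bounds for the Bayes factors and the priors, and states the two theorems. Section 5 discusses their scope, and the Appendix proves them.

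## 2 Partitions, Bayes Factors and Posterior Probabilities

Fix $k\ge1$ and $T\ge2$. For each $n$, let $X$ be any $n\times k$ matrix of rank $k$, with rows $x_i'$. A partition $r$ assigns observation $i$ to cluster $r_i$. The *cluster class* $\mathfrak R_p$ is the set of partitions into $p$ nonempty clusters, and $\mathfrak R=\bigcup_{p\le T}\mathfrak R_p$. A *configuration class* consists of the partitions with given cluster sizes $n_1,\dots,n_p$. The class $\mathfrak R_1$ has a single member, which we denote by $1$, and is itself a configuration class.

The model $M_r$ says that $y\sim N_n(\mu,\sigma^2I)$, where $\mu$ lies in

$$V_r=\{(x_i'\beta_{r_i})_{i\le n}:\ \beta_1,\dots,\beta_p\in\mathbb R^k\}.$$

This space has dimension at most $pk$ and contains $V_1$, the column space of $X$. Let $H_r$ be the orthogonal projection onto $V_r$, and put

$$RSS_r=\|(I-H_r)y\|^2,\qquad R_r=RSS_r/RSS_1\le1 .$$

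The procedure of CMG is defined by the intrinsic Bayes factor of $M_r$ against $M_1$,

$$B_r=\frac2\pi(pk+1)^{(p-1)k/2}\int_0^{\pi/2}\frac{\sin^{(p-1)k}\varphi\,\{n+(pk+1)\sin^2\varphi\}^{(n-pk)/2}}{\{nR_r+(pk+1)\sin^2\varphi\}^{(n-k)/2}}\,d\varphi . \tag{1}$$

In particular $B_1=1$. Given a prior $\pi$ on $\mathfrak R$, the posterior probability of a set $\mathfrak S\subset\mathfrak R$ is

$$\Pr(\mathfrak S\mid y)=\frac{\sum_{r\in\mathfrak S}\pi(r)B_r}{\sum_{r\in\mathfrak R}\pi(r)B_r}. \tag{2}$$

CMG adjust $RSS_r$ for very small clusters; Remark 2 covers this.

Throughout, the data come from $M_1$, so that $y\sim N_n(X\beta,\tau^2I)$. The ratios $R_r$ are unchanged when $y$ is replaced by $(y-X\beta)/\tau$, and we therefore take $y\sim N_n(0,I)$. We write $P$ and $E$ for sampling probability and expectation, and $E[U;A]$ for $E[U\mathbf 1_A]$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$, $T$ and, where it occurs, the prior parameter $\lambda$. We assume that $n$ exceeds a constant of the same kind.

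## 3 Priors on the Partitions

Each prior is restricted to $\mathfrak R$ and normalized. Below, $r\in\mathfrak R_p$ and $\lambda>0$ is fixed.

### 3.1 The Uniform and Jensen–Liu Priors

With the cluster sizes in decreasing order, as in Jensen and Liu (2008), both priors have the form

$$\pi(r)\propto\kappa_p\prod_{j=1}^p a_j^{n_j},\qquad a_1\ge a_2\ge\dots\ge a_T>0 .$$

The uniform prior has $\kappa_p=a_j=1$. The Jensen–Liu prior has $\kappa_p=\lambda^{p-1}(\lambda+p)$ and $a_j=1/(\lambda+j)$.

### 3.2 The Ewens–Pitman and Hierarchical Uniform Priors

The Ewens–Pitman prior is $\pi(r)\propto\lambda^p\prod_j(n_j-1)!$.

The hierarchical uniform prior first draws $p$ from a mixed Poisson distribution that does not depend on $n$, restricted to $\{1,\dots,T\}$. It then draws a configuration class uniformly from those in $\mathfrak R_p$, and a partition uniformly from that class.

## 4 The Effect of the Prior on Consistency

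We need three facts about a single Bayes factor.

**Lemma 1.** *For every $r\in\mathfrak R$:*

*(a) $B_r\ge\frac12(n+1)^{-Tk/2}$;*

*(b) $EB_r\le1$;*

*(c) if $r\ne1$ and $1/n\le\delta\le1/2$, then $E[B_r;\,R_r\ge1-\delta]\le C\sqrt\delta$.*

*Proof.* Write $R=R_r$ and $d=(p-1)k$. Then (1) can be rearranged as

$$B_r=\frac2\pi\int_0^{\pi/2}L(t_\varphi)\,d\varphi,\qquad L(t)=\frac{t^{d/2}}{\{R+t(1-R)\}^{(n-k)/2}},\qquad t_\varphi=\frac{(pk+1)\sin^2\varphi}{n+(pk+1)\sin^2\varphi}. \tag{3}$$

(a) For $0<t\le1$ we have $L(t)\ge t^{d/2}$, and $t_\varphi\ge1/(n+1)$ when $\varphi\ge\pi/4$.

(b) The vector $u=(I-H_1)y/\sqrt{RSS_1}$ is uniform on the unit sphere of $V_1^\perp$, a space of dimension $n-k$. On this space $H_r-H_1$ is an orthogonal projection of some rank $d'\le d$. Hence $D=I-(1-t)(H_r-H_1)$ has determinant $t^{d'}$, and $u'Du=R+t(1-R)$.

By polar coordinates, $E(u'Du)^{-(n-k)/2}$ is the volume of the ellipsoid $\{z\in V_1^\perp:z'Dz\le1\}$ divided by that of the unit ball, which is $t^{-d'/2}$. Thus

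$$EL(t)=t^{(d-d')/2}\le1,\qquad 0<t\le1, \tag{4}$$

and (b) follows by integrating over $\varphi$.

(c) Let $t^*=1/(n\delta)$. If $R\ge1-\delta$, then $R+t^*(1-R)\le R+1/n\le(1+2/n)R$. Also $t_\varphi/t^*\le(Tk+1)\delta$ and $1\le d\le Tk$. Therefore

$$L(t_\varphi)\le (t_\varphi/t^*)^{d/2}(1+2/n)^{n/2}L(t^*)\le C\sqrt\delta\,L(t^*).$$

Integrate over $\varphi$ and apply (4) with $t=t^*$. ∎

### 4.1 Behavior of the Model Priors

**Lemma 2.** *(a) For the uniform and Jensen–Liu priors, $1-\pi(\mathfrak R_T)\le Ce^{-cn}$.*

*(b) For the Ewens–Pitman and hierarchical uniform priors, $1/\pi(\mathfrak R_1)\le C(\log n)^{T-1}$.*

*Proof.* (a) Give a string of labels $\ell\in\{1,\dots,p\}^n$ the weight $\prod_i a_{\ell_i}$. The total weight is $\rho_p^n$, where $\rho_p=a_1+\dots+a_p$. Labeling clusters by decreasing size maps $\mathfrak R_p$ injectively into the strings. Conversely, the strings that begin with $1,2,\dots,p$ define distinct members of $\mathfrak R_p$, and relabeling by decreasing size cannot lower their weight. Hence

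$$a_1\cdots a_p\,\rho_p^{\,n-p}\le\sum_{r\in\mathfrak R_p}\prod_j a_j^{n_j}\le\rho_p^{\,n}.$$

Since $\rho_p<\rho_T$ for $p<T$, the claim follows.

(b) For the hierarchical uniform prior, $\pi(\mathfrak R_1)$ is a positive constant. For the Ewens–Pitman prior, $\sum_{r\in\mathfrak R_p}\prod_j(n_j-1)!$ counts the permutations with $p$ cycles, so it is the coefficient of $x^p$ in $x(x+1)\cdots(x+n-1)$. Dividing by $(n-1)!$ gives

$$\frac{\pi(\mathfrak R_p)}{\pi(\mathfrak R_1)}=\lambda^{p-1}\sum_{1\le i_1<\dots<i_{p-1}<n}\frac1{i_1\cdots i_{p-1}}\le\{\lambda(1+\log n)\}^{p-1}.$$

Now sum over $p\le T$. ∎

**Remark 1.** CMG list cluster sizes in increasing order, and (a) also holds if the Jensen–Liu formula is read that way. Let $G_p$ be the geometric mean of $\lambda+1,\dots,\lambda+p$. Chebyshev's sum inequality gives $\prod_j a_j^{n_j}\le G_p^{-n}$. At least $p^n/\{p!(n+1)^p\}$ partitions have sizes differing by at most one, and each of these has weight at least $cG_p^{-n}$. So $\mathfrak R_p$ has weight $(p/G_p)^n$ up to a polynomial factor. Finally, $p/G_p$ is strictly increasing, because

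$$\Big(\frac{G_{p+1}}{G_p}\Big)^{p+1}=\frac{\lambda+p+1}{G_p}\le\frac{p+1}{(p!)^{1/p}}<e<\Big(1+\frac1p\Big)^{p+1}.$$

### 4.2 Consistency of the Bayes Procedures

The next two theorems contain Theorems 3 and 4 of CMG, respectively.

**Theorem 1.** *When sampling from $M_1$, for every prior $\pi$ on $\mathfrak R$ and every $\mathfrak S\subset\mathfrak R$,*

$$E\Pr(\mathfrak S\mid y)\le2(n+1)^{Tk/2}\,\pi(\mathfrak S). \tag{5}$$

*For the uniform and Jensen–Liu priors it follows that, almost surely and hence in probability,*

$$\lim_{n\to\infty}\Pr(\mathfrak R_p\mid y)=\begin{cases}1,&p=T,\\0,&p<T.\end{cases}$$

*These procedures are inconsistent in the cluster classes and in the configuration classes.*

*Proof.* See Appendix A.2. ∎

**Theorem 2.** *There is $\alpha>0$, depending only on $k$ and $T$, such that when sampling from $M_1$, for every prior on $\mathfrak R$ with $\pi(\mathfrak R_1)>0$,*

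$$E\{1-\Pr(\mathfrak R_1\mid y)\}\le\frac{Cn^{-\alpha}}{\pi(\mathfrak R_1)}. \tag{6}$$

*For the Ewens–Pitman and hierarchical uniform priors it follows that $\Pr(\mathfrak R_1\mid y)\to1$ in probability. These procedures are consistent.*

*Proof.* See Appendix A.3. ∎

**Remark 2.** CMG fit a reduced model in a cluster with fewer than $k$ members, and give a singleton a positive residual sum of squares. This can only increase $R_r$, and so decrease $B_r$. The proof of (6) uses only upper bounds on $B_r$ and is unaffected.

For Theorem 1, keep in the denominator of (2) only the partitions whose clusters all have more than $k$ members, since their Bayes factors are unchanged. Under the uniform and Jensen–Liu priors they have probability at least $cn^{-T}$. To see this, use strings that begin with $k+1$ copies of $1,\dots,T$ in Lemma 2, or the balanced partitions in Remark 1. The bound (5) loses only a polynomial factor, so the limits are the same.

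One may also replace $pk$ in (1) by the number $\sum_j\min(n_j,k)$ of fitted coefficients. Writing this number as $k+d$, the proof of Lemma 1 needs only that $\dim V_r\le k+d\le Tk$, and that $d\ge1$ when $r\neq1$.

## 5 Discussion

Inequalities (5) and (6) reduce the consistency question for the four priors to the counts in Lemma 2. We add three comments.

1. The way a prior distributes its mass inside a cluster class plays no part, and exchangeability is not needed. For example, any fixed distribution for $p$ with positive mass at $p=1$, followed by the uniform distribution on $\mathfrak R_p$, is consistent under $M_1$.

2. Theorem 2 does not conflict with Miller and Harrison (2013, 2014), whose prior on the cluster parameters is different. In (3), each extra cluster incurs a factor of order $n^{-k/2}$ however few members it has. A fixed base measure imposes no such penalty on a small cluster.

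3. Our exponent $\alpha$ is not meant to be sharp, and we do not assert the rates that CMG mention informally after their Theorem 4. Their Theorems 5–7, on data with more than one cluster, are separate results and are not treated here.

## Appendix A Technical Details

### A.1 A Preliminary Lemma

This lemma is needed only for Theorem 2. It gives a statistic $F(s,\cdot)$ that has mean zero under every clustering model with variance $s$, but positive mean under $N_n(0,I)$ when $s<1$. Let $Z\sim N_n(0,I)$ and $J=\binom{Tk+1}{k+1}$.

**Lemma 3.** *There is a continuous function $F$ on $[0,1]\times\mathbb R^n$ such that:*

*(a) $|F(s,z)-F(s,w)|\le Cn^{-1/2}\|z-w\|$ for all $s$, $z$ and $w$;*

*(b) $E|F(s,\mu+\sqrt s\,Z)|\le Cn^{-1/2}$ for all $s$, all $r\in\mathfrak R$ and all $\mu\in V_r$;*

*(c) with probability at least $1-Cn^{-1/4}$, we have $F(s,Z)\ge c(1-s)^J-n^{-1/4}$ for all $s$.*

*Proof.* Choose $K=\lfloor n/(Tk+1)\rfloor$ disjoint blocks of $Tk+1$ indices. Any $k+1$ rows of $X$ are linearly dependent. So for each of the $J$ subsets $S$ of size $k+1$ in a block $b$, there is a unit vector $v_S$, supported on $S$, with $v_S'X=0$. Put

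$$q_b(z)=\prod_{S\subset b,\ |S|=k+1}\sin^2(v_S'z).$$

If $r\in\mathfrak R$, the pigeonhole principle shows that one of these sets $S$ lies inside a single cluster $j$. For $\mu\in V_r$ we then have $v_S'\mu=v_S'X\beta_j=0$. Hence

$$q_b(\mu)=0\qquad\text{for all } r\in\mathfrak R,\ \mu\in V_r. \tag{7}$$

Let $Z_b$ be the coordinates of $Z$ in $b$. Since $\sin^2x\ge x^2/4$ for $|x|\le1$, we have for $0\le\sigma\le1$

$$Eq_b(\sigma Z)\ge(\sigma^2/4)^J\,E\Big[\prod_S(v_S'Z)^2;\ \|Z_b\|\le1\Big]\ge c\,\sigma^{2J}. \tag{8}$$

The last step holds by compactness, because the expectation is a positive continuous function of $J$ unit vectors in $\mathbb R^{Tk+1}$.

The identity $\sin^2x=(1-\cos2x)/2$ and the product formula for cosines give a finite expansion $q_b(z)=\sum_\omega\gamma_{b\omega}\cos(\omega'z)$. Here $\sum_\omega|\gamma_{b\omega}|\le1$, and each $\omega$ is supported on $b$ with $\|\omega\|\le2J$. Define

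$$h_b(s,z)=\sum_\omega\gamma_{b\omega}\,e^{s\|\omega\|^2/2}\cos(\omega'z),\qquad F(s,z)=\frac1K\sum_bh_b(s,z).$$

Each $h_b$ involves only the coordinates of $z$ in $b$, and $h_b$ and its first derivatives are bounded by $C$. The gradients $\nabla_zh_b$ have disjoint supports, so $\|\nabla_zF\|\le CK^{-1/2}$. This proves (a).

We have $E\cos\{\omega'(\mu+\sigma Z)\}=e^{-\sigma^2\|\omega\|^2/2}\cos(\omega'\mu)$. With (7) and (8), this gives, for $\mu\in V_r$,

$$Eh_b(s,\mu+\sqrt s\,Z)=q_b(\mu)=0,\qquad Eh_b(s,Z)=Eq_b(\sqrt{1-s}\,Z)\ge c(1-s)^J .$$

An average of $K$ independent centered variables bounded by $C$ has mean absolute value at most $CK^{-1/2}$. This proves (b).

The same bound applies to $\Delta(s)=F(s,Z)-EF(s,Z)$ and to its derivative. Hence

$$E\sup_s|\Delta(s)|\le E|\Delta(0)|+\int_0^1E|\Delta'(s)|\,ds\le Cn^{-1/2},$$

and (c) follows from Markov's inequality. ∎

### A.2 Proof of Theorem 1

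By Lemma 1(a), the denominator of (2) is at least $\frac12(n+1)^{-Tk/2}$. By Lemma 1(b), the numerator has expectation at most $\pi(\mathfrak S)$. This proves (5).

Take $\mathfrak S=\mathfrak R\setminus\mathfrak R_T$. For the uniform and Jensen–Liu priors, Lemma 2(a) makes the bound (5) summable in $n$. Hence $\Pr(\mathfrak S\mid y)\to0$ almost surely. The true cluster class and the true configuration class both equal $\mathfrak R_1\subset\mathfrak S$, so both have posterior probability tending to zero. ∎

### A.3 Proof of Theorem 2

Let $\delta=n^{-1/(5J)}$, and define the event

$$A=\Big\{\|y\|^2\le n(1+\delta/2)\Big\}\cap\Big\{F(s,y)\ge n^{-1/4}\ \text{ for all } 0\le s\le1-\delta/2\Big\}.$$

For large $n$ we have $c(\delta/2)^J\ge2n^{-1/4}$. Chebyshev's inequality and Lemma 3(c) therefore give $P(A^c)\le Cn^{-1/4}$. We claim that

$$E[B_r;\,A]\le C\sqrt\delta\qquad\text{for every } r\ne1. \tag{9}$$

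Lemma 1(c) covers the part of $A$ on which $R_r\ge1-\delta$. For the rest, let $\hat\mu=H_ry$ and $\hat s=RSS_r/n$. On $A\cap\{R_r<1-\delta\}$ we have $\hat s\le(1-\delta)\|y\|^2/n\le1-\delta/2$, and so $F(\hat s,y)\ge n^{-1/4}$. Consequently

$$E[B_r;\,A,\ R_r<1-\delta]\le n^{1/4}\,E\big[B_r\,|F(\hat s,y)|;\ \hat s\le1\big]. \tag{10}$$

Now condition on $(\hat\mu,\hat s)$. This fixes $B_r$, because $RSS_1=n\hat s+\|(I-H_1)\hat\mu\|^2$. The direction of the residual $y-\hat\mu$ remains uniform in $V_r^\perp$. So, with $Q=I-H_r$ and $Z$ independent of $y$, the conditional law of $y$ is that of

$$y^*=\hat\mu+\sqrt{n\hat s}\ \frac{QZ}{\|QZ\|}.$$

When $\hat s\le1$,

$$\big\|y^*-(\hat\mu+\sqrt{\hat s}\,Z)\big\|\le\big|\sqrt n-\|QZ\|\big|+\|H_rZ\|\le\frac{\big|n-\|QZ\|^2\big|}{\sqrt n}+\|H_rZ\|.$$

The right side has expectation at most $C$, since $\|H_rZ\|^2$ and $\|QZ\|^2$ are chi-squared with $\dim V_r\le Tk$ and $n-\dim V_r$ degrees of freedom. Parts (a) and (b) of Lemma 3 now give

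$$E\big[\,|F(\hat s,y)|\ \big|\ \hat\mu,\hat s\,\big]\le Cn^{-1/2}\qquad\text{when }\hat s\le1 .$$

By Lemma 1(b), the right side of (10) is thus at most $Cn^{-1/4}EB_r\le C\sqrt\delta$. This proves (9).

Finally, the denominator of (2) is at least $\pi(\mathfrak R_1)$, because $B_1=1$. Therefore

$$E\{1-\Pr(\mathfrak R_1\mid y)\}\le P(A^c)+\frac1{\pi(\mathfrak R_1)}\sum_{r\ne1}\pi(r)\,E[B_r;\,A]\le\frac{C\sqrt\delta}{\pi(\mathfrak R_1)}.$$

This is (6), with $\alpha=1/(10J)$. For the Ewens–Pitman and hierarchical uniform priors, Lemma 2(b) bounds the right side by $Cn^{-\alpha}(\log n)^{T-1}$, which tends to zero. ∎
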